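# The Cost of One Uneliminated Action in Reinforcement Learning with Transferred Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Mann and Choe showed that transferred action-values forming a weak admissible heuristic reduce the sample complexity of exploration from order $NK$ to order $NK-X$. Here $N$, $K$ and $X$ count states, actions and eliminated state-action pairs. Their count never falls below $N$, even when only one mistaken action remains. We determine how much of this cost is necessary. Consider learners that are not told $X$, that must converge whenever the heuristic is admissible, and whose random seed counts as part of the history. For $\gamma\ge1/2$, small $\epsilon(1-\gamma)$ and large $N$, every such learner makes $\Omega\big(N/(\epsilon^2(1-\gamma)^3\ln^3N)\big)$ mistakes on some task with $NK-X=N+1$. Nevertheless, a sublinear number of mistakes is achievable. With $K$ and the accuracy, discount and confidence parameters fixed in the stated ranges, the optimal sample complexity is $\Theta(N/\ln N)$ when between $1$ and $N^{1/4}$ extra pairs are allowed to survive. The upper bound holds for arbitrary dynamics and every $\alpha$-weak admissible heuristic, but its algorithm is not computationally efficient.

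**Keywords:** Reinforcement Learning, Transfer Learning, Weak Admissible Heuristics, Sample Complexity, Lower Bounds

## 1. Introduction

Transfer learning (TL) can shorten reinforcement learning (RL) by ruling out actions before they are tried. Mann and Choe [2012] made this precise for action-value transfer. If the transferred values are optimistic for one nearly optimal action in each state, Delayed Q-learning (DQL) never tries the $X$ pairs whose values are sufficiently low. Its sample complexity then scales with the $NK-X$ pairs that survive.

At least one action survives in every state, and a state with a single survivor seems to leave nothing to learn. This suggests replacing $NK-X$ by the *surplus* $U=NK-X-N$. The replacement is correct when $U=0$. If it were correct in general, a good intertask mapping would make the cost of learning independent of the size of the target task.

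The obstacle is that elimination is implicit. A pair is eliminated when its transferred value is low compared with the optimal value of its state, which the learner does not know. Before abandoning a doubtful action, the learner needs evidence that the states behind it do not hide useful second choices. We measure the cost of this evidence and obtain three results:

1. For learners that converge under every admissible heuristic, a surplus of one already forces order $N/\ln N$ mistakes. The lower bound also grows as $\epsilon^{-2}(1-\gamma)^{-3}$, with $\ln^3N$ in place of $\ln N$.

2. With the other parameters fixed, one learner makes $O(N/\ln N)$ mistakes whenever $U\le N^{1/4}$. It keeps a bound of $\tilde O(NK-X)$ for every $U$, and it knows neither $U$ nor $\alpha$.

3. Deleting one pair from the domain of an intertask mapping can therefore raise the optimal sample complexity from $O(1)$ to $\Theta(N/\ln N)$.

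Section 2 fixes the setting and reviews earlier work. Sections 3 and 4 state the lower and upper bounds, and section 5 applies them to intertask mappings. Sections 6 and 7 discuss limitations and conclude. The main proofs are in the Appendix.

## 2. Background

Let $M=\langle S,A,T,R,\gamma\rangle$ be a Markov decision process (MDP) with $N\ge2$ states, $K\ge2$ actions and rewards $R(s,a)\in[0,1]$. Write $H=1/(1-\gamma)$, and let $V^*$ and $Q^*$ be the optimal value functions.

A function $W:S\times A\to[0,H]$ is *admissible* if $W\ge Q^*$. Following Mann and Choe [2012], it is an *$\alpha$-weak admissible heuristic* if every state $s$ has an action $\tilde\pi(s)$ with

$$V^*(s)-\alpha\le Q^*(s,\tilde\pi(s))\le W(s,\tilde\pi(s)),\tag{1}$$

where $\alpha\ge0$ is taken as small as possible. An admissible heuristic has $\alpha=0$. The pair $(s,a)$ is *eliminated* if $W(s,a)<V^*(s)-\alpha-\alpha H$, and otherwise it *survives*. The number of eliminated pairs is $X$.

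A learner $\mathcal A$ is given $S,A,\gamma,W$, an accuracy $\epsilon$ and a confidence parameter $\delta$. It acts along one trajectory without resets. As in Kakade [2003], its action is a function of the history. We allow a random seed, drawn in advance and included in the history. Let $\mathcal F_t$ be the history up to state $s_t$, and let $V^{\mathcal A_t}(s_t)$ be the expected discounted return from time $t$ given $\mathcal F_t$. Timestep $t$ is a *mistake* if

$$V^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon-\alpha H.\tag{2}$$

Theorem 2 of Mann and Choe [2012] bounds the mistakes of DQL by $\tilde O\big((NK-X)H^8/\epsilon^4\big)$.

Several other bounds use prior action-values. Those of Strehl et al. [2009] count the pairs on which an admissible heuristic is not well below $V^*$, or sum its excess over $V^*$. Golowich and Moitra [2022] bound episodic regret under a condition close to (1), using a "fooling set" that contains every pair with $W>V^*$. All these quantities are at least proportional to $N$ when $W$ overestimates the best action in each state by a constant. Tkachuk et al. [2021] remove the dependence on $N$ when the prior values are exact except at one known pair.

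Lower bounds are known when the prior knowledge is an approximate model [Jiang, 2018; Feng et al., 2019]. Feng et al. count potentially optimal actions under a generative model, and they point out that Mann and Choe give no lower bound. We know of no earlier lower bound for a bounded surplus, and of no sublinear upper bound under (1) and a small surplus alone.

Our statistical tools have separate origins. Juditsky and Nemirovski [2002] and Blanchard et al. [2018] use moment matching to show that it is hard to test whether a Gaussian mean lies in an orthant. Our factor $\ln^3N$ is the Poisson counterpart of the factor in Blanchard et al. The rate $N/\ln N$, and the use of signed weights to account for unseen elements, come from distribution property estimation [Valiant and Valiant, 2011; Orlitsky et al., 2016; Wu and Yang, 2019].

## 3. A Lower Bound for Weak Admissible Heuristics

We first separate the forced survivors from the rest.

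**Definition 1** *The **surplus** of a weak admissible heuristic is $U=NK-X-N$. A learner is **sound** for $W$ if, on every MDP for which $W$ is admissible, it makes finitely many mistakes with probability at least $3/4$.*

Soundness asks for no rate of convergence. Any learner with a guarantee like Mann and Choe's is sound when $\delta\le1/4$.

Let $\pi_0(s)$ be an action maximizing $W(s,\cdot)$, and let $w(s)=\max_{a\ne\pi_0(s)}W(s,a)$. Let $\tilde V$ be the value of the policy $\tilde\pi$ in (1).

**Lemma 1** *(Single Survivors) For every state, $V^*(s)-\alpha H\le\tilde V(s)\le W(s,\tilde\pi(s))$. If only one action survives at $s$, then that action is $\tilde\pi(s)=\pi_0(s)$, and $w(s)<\tilde V(s)$.*

**Proof** By (1), $V^*(s)-\tilde V(s)\le\alpha+\gamma\max_{s'}(V^*-\tilde V)(s')$, which gives the first inequality. The second follows from $\tilde V(s)\le Q^*(s,\tilde\pi(s))$. Hence $\tilde\pi(s)$ survives, and so does $\pi_0(s)$. If there is only one survivor, these actions coincide and $w(s)<V^*(s)-\alpha-\alpha H\le\tilde V(s)$. ■

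Thus $U\ge0$, and when $U=0$ the policy $\pi_0$ makes no mistakes. One more survivor changes the problem.

**Theorem 2** *There are absolute constants $c_0>0$ and $N_0$ with the following property. Let $\gamma\in[1/2,1)$, $0<\epsilon\le c_0H$, $K\ge2$ and $N\ge\max\{N_0,4H\}$. There is a function $W$ such that, for every learner that is sound for $W$, some MDP satisfies:*

1. *$W$ is admissible and $U=1$;*
2. *with probability at least $1/2$, the number of mistakes is at least*

$$c_0\left(\frac{N}{\epsilon(1-\gamma)^2\ln N}+\frac{N}{\epsilon^2(1-\gamma)^3\ln^3N}\right).\tag{3}$$

The proof is in the Appendix. In the construction, the extra survivor leads at random to one of about $N$ states. In one family of tasks, the second action is eliminated in all of these states, and the extra survivor is suboptimal. In another family, the second action is better in a constant fraction of them, which makes the extra survivor optimal. Telling the families apart requires executing that action many times.

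Theorem 2 excludes every bound of the form $f(U,K,\epsilon,\gamma,\delta)\cdot o(N/\ln N)$ for a sound learner. For $K=2$, the second term of (3) equals, up to logarithms, the lower bound of Lattimore and Hutter [2012] for learning with no heuristic at all.

## 4. Directed Exploration with Sublinear Sample Complexity

The logarithm in the first term of (3) is necessary.

**Theorem 3** *Let $0<\epsilon\le H$ and $\delta\in(0,1)$. There are a learner and a quantity $C$, bounded by a fixed polynomial in $H$ and $1/\epsilon$, with the following property. On every MDP for which $W$ is an $\alpha$-weak admissible heuristic, each applicable bound below on the number of mistakes holds with probability at least $1-\delta$:*

1. *$C\,(NK-X)\ln(2NK/\delta)$, for every $U$;*
2. *$C\left(\dfrac{N}{\ln N}+N^{7/8}\ln^2\dfrac{2NK}{\delta}\right)$, if $U\le N^{1/4}$;*
3. *$C\ln(2/\delta)$, if $U=0$.*

*The learner is given neither $\alpha$ nor $U$.*

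The learner is specified in the Appendix. It acts greedily on a table initialized to $W$, and it adds one rule to updates in the style of DQL. The new rule evaluates a pair using returns that follow $\pi_0$ until they reach a small set of states. Xu et al. [2021] use such multi-step returns across states whose best action has already been identified. Here the returns must cross states that the learner may never have visited.

By Lemma 1, crossing a state is harmless if its continuation value is at least $w(s)$. We test this condition on average over the states crossed. Signed weights let the few states that happen to be seen repeatedly stand in for the others. As a result, order $1/\ln N$ expected observations per state suffice.

Theorems 2 and 3 together give the optimal rate.

**Corollary 4** *Fix $K\ge2$, $\gamma\in[1/2,1)$, $0<\epsilon\le c_0H$ and $0<\delta\le1/4$. Among sound learners, the optimal worst-case sample complexity over weak admissible heuristics with surplus at most $U$ is $O(1)$ for $U=0$. It is $\Theta(N/\ln N)$ uniformly over $1\le U\le N^{1/4}$.*

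## 5. An Example with a Partial Intertask Mapping

With exact source values, the transfer rule of Mann and Choe sets $W(s,a)=Q^*_{\rm src}(h(s,a))$ on the domain of an intertask mapping $h$, and $W(s,a)=H$ elsewhere.

The heuristic in Theorem 2 takes three distinct values, and it equals $H$ on the one suboptimal survivor $z$. Take a source task with four absorbing states, whose values are these three numbers and $0$. Map $z$ to the state of value $0$, and map every other pair to the state with its value under $W$.

On the target task of Theorem 2, this complete mapping gives $\alpha=0$ and $U=0$. The learner of Theorem 3 then has a mistake bound independent of $N$. Removing $z$ alone from the domain produces $W$, and (3) applies. Knowing the source task and the mapping does not help, because both are the same throughout the construction.

Mann and Choe observed that training time in their reaching task grew roughly linearly with the fraction of pairs removed at random. Our example shows that no proportional guarantee holds for worst-case removals.

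## 6. Discussion

The lower bound uses only admissible heuristics, so it also applies to the setting of Strehl et al. [2009]. The upper bound uses only weak admissibility and has the same optimality loss $\alpha H$ as Mann and Choe's theorem.

Two conventions matter for the lower bound. First, the learner must be sound, so a learner that is promised a small surplus is not covered. Second, its seed belongs to the history. If (2) instead averaged over future coin flips, a learner could try bad actions with small probability without being charged. We make no lower bound claim for that criterion.

The two bounds match in $N$, but not in $\epsilon$ or $\gamma$, and we do not determine the exact rate for $U>N^{1/4}$. The polynomial $C$ has high degree, and the learner searches over exponentially many tests. Theorem 3 therefore identifies the statistical limit without giving a practical algorithm.

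## 7. Conclusion

The count $NK-X$ includes $N$ pairs that appear to need no exploration. For sound learners, one additional survivor makes nearly all of that cost unavoidable. With the other parameters fixed and a surplus between $1$ and $N^{1/4}$, the factor $NK-X$ can be reduced to order $N/\ln N$ and no further.

## Appendix

Sections A.1 and A.2 prove Theorem 2. Sections A.3–A.6 prove Theorem 3.

### A.1. Moment Matching Background & Lemmas

The first lemma is an explicit variant of the priors of Juditsky and Nemirovski [2002]. We also need the mean to stay bounded, because the priors will define transition probabilities.

**Lemma 5** *For each integer $L\ge2$ there are distributions $\nu_0,\nu_1$ on $\{-2,-1,0,1^2,2^2,\dots,L^2\}$ with equal first $L$ moments, such that $\nu_0(-2)=0$, $\nu_1(-2)\ge1/20$, and their common mean lies in $[-1,7]$.*

**Proof** Give each of the $L+3$ nodes the signed weight $\omega(t)=(L!)^2/\prod_{t'\ne t}(t'-t)$. By Lagrange interpolation, $\sum_t\omega(t)t^j=0$ for $0\le j\le L$. Direct calculation gives

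$$\omega(-2)=\frac12\prod_{j=1}^L\Big(1+\frac2{j^2}\Big)^{-1},\qquad|\omega(-1)|=\prod_{j=1}^L\Big(1+\frac1{j^2}\Big)^{-1}\le\frac12,\qquad|\omega(0)|=\frac12,$$

and, for $1\le j\le L$,

$$|\omega(j^2)|=\frac{2(L!)^2}{(j^2+1)(j^2+2)(L-j)!(L+j)!}\le\frac2{(j^2+1)(j^2+2)}.$$

Since $\prod_{j\ge1}(1+2/j^2)=\sinh(\pi\sqrt2)/(\pi\sqrt2)<10$, we have $1/20\le\omega(-2)\le1/6$. The absolute weights at the positive nodes sum to at most $1/3+2\sum_{j\ge2}j^{-4}<1/2$.

The positive and negative parts of $\omega$ therefore have a common mass in $[1/2,1]$. Normalize them to obtain $\nu_1$ and $\nu_0$, respectively. The mean of $\nu_0$ is at least $-1$ and at most $4\sum_jj^{-2}<7$. ■

The second lemma is a standard comparison of Poisson mixtures; see Jiao et al. [2018] for bounds of this kind.

**Lemma 6** *Let $\lambda,\Delta>0$, and let $\xi_0,\xi_1$ be nonnegative random variables in $[\lambda-\Delta,\lambda+\Delta]$ with equal first $L$ moments. If $4\Delta^2/(\lambda+\Delta)\le0.09L$, then the mixtures $P_i=\mathbb E\,\mathrm{Poi}(\xi_i)$ have total variation distance at most $2^{-L}$.*

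**Proof** Put $\lambda_0=\lambda+\Delta$, and let $q_x$ be the Poisson mass function with mean $x$. We have

$$\sum_n\frac{q_x(n)q_y(n)}{q_{\lambda_0}(n)}=e^{(x-\lambda_0)(y-\lambda_0)/\lambda_0}.$$

Expanding the exponential and using $|\xi_i-\lambda_0|\le2\Delta$ gives

$$\sum_n\frac{(P_0(n)-P_1(n))^2}{q_{\lambda_0}(n)}=\sum_{j>L}\frac{\big(\mathbb E(\xi_0-\lambda_0)^j-\mathbb E(\xi_1-\lambda_0)^j\big)^2}{j!\,\lambda_0^j}\le4\sum_{j>L}\frac{(0.09L)^j}{j!}\le4\cdot4^{-L}.$$

The last step uses $j!\ge(j/e)^j$ and $0.09e<1/4$. The Cauchy–Schwarz inequality finishes the proof. ■

### A.2. Proof of Theorem 2

**Proof** (of Theorem 2) Set

$$\ell=\lfloor H\rfloor,\quad n=N-\ell-3,\quad L=\lceil2\log_2n\rceil,\quad\sigma=\frac{10^5\epsilon}H,\quad\rho=\frac{\sigma}{20H^2}.$$

For suitable $c_0$ and $N_0$ we have $\sigma\le1/20$ and $n\ge N/2$. Also $\gamma^\ell\ge\gamma^H\ge1/4$. All $o(1)$ terms below refer to $N\to\infty$ and are uniform in the other parameters.

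*The priors.* Under hypothesis $j\in\{0,1\}$, draw $t_1,\dots,t_n$ independently from $\nu_j$ and put $x_i=1+\sigma(2t_i+3)$. Each $x_i$ either equals $1-\sigma$ or is at least $1+\sigma$. The first case never occurs under hypothesis 0. The common mean $x^\circ$ of the $x_i$ lies in $[1,1.85]$. Put

$$p^\circ=\frac{x^\circ}{1+x^\circ}+\frac\sigma{400}.$$

Let $\bar x$ be the average of the $x_i$, and let $f$ be the fraction equal to $1-\sigma$. Call $x$ *typical* if $|\bar x-x^\circ|\le\sigma/1000$ and, under hypothesis 1, also $f\ge1/25$. By Chebyshev's inequality, $x$ is typical with probability $1-O(L^4/n)=1-o(1)$.

*The MDP $M_x$.* The states are a corridor $\mathsf c_1,\dots,\mathsf c_\ell$, states $\mathsf y_1,\dots,\mathsf y_n$, and three states $\mathsf o,\mathsf g,\mathsf b$. The learner starts at $\mathsf c_1$. The corridor plays the role of the delaying state of Lattimore and Hutter [2012].

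A *$p$-lottery* moves to $\mathsf g$ with probability $p$ and to $\mathsf b$ otherwise. The following pairs are *regular*.

| Pair | Transition |
|---|---|
| $(\mathsf c_j,1)$, $j<\ell$ | to $\mathsf c_{j+1}$ |
| $(\mathsf c_\ell,1)$ | to $\mathsf y_i$ with probability proportional to $1+x_i$ |
| $(\mathsf c_\ell,2)$ | to $\mathsf o$ |
| $(\mathsf y_i,1)$ | $x_i/(1+x_i)$-lottery |
| $(\mathsf y_i,2)$ | $1/2$-lottery |
| $(\mathsf o,1)$ | $p^\circ$-lottery |
| $(\mathsf g,1)$, $(\mathsf b,1)$ | to $\mathsf c_1$ with probability $\rho$, otherwise stay |

Regular pairs have reward $1/2$, except that $(\mathsf g,1)$ has reward 1. Every other pair is *wasteful*: it has reward 0 and the same next-state distribution as $(\mathsf b,1)$.

*Values.* Regular actions guarantee $V^*\ge H/2$ everywhere. Action 1 is optimal at $\mathsf b$, so $V^*(\mathsf b)\le1/2+\gamma V^*(\mathsf b)+\rho H$. Hence $V^*(\mathsf b)\le H/2+\sigma/20$.

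A wasteful pair has value $V^*(\mathsf b)-1/2\le H/2-1/4$ and is never optimal. Therefore

$$\Lambda:=V^*(\mathsf g)-V^*(\mathsf b)=\frac1{2(1-\gamma+\gamma\rho)}\in[H/4,H/2].$$

A regular pair with a $p$-lottery has value

$$\tfrac12+\gamma(V^*(\mathsf b)+p\Lambda)\in\big[H/2+\gamma p\Lambda,\ H/2+\gamma(p\Lambda+\sigma/20)\big].\tag{4}$$

*The heuristic.* Let $W=H/2-1/4$ on wasteful pairs, let

$$W(\mathsf y_i,2)=H/2+\gamma(\Lambda/2+\sigma/20),$$

and let $W=H$ on all other pairs. This function does not depend on $x$, and it is admissible for every $M_x$.

Wasteful pairs are always eliminated. Under hypothesis 0 we have $x_i/(1+x_i)\ge1/2+\sigma/5$. Since $\Lambda\ge1/2$, (4) gives $V^*(\mathsf y_i)>W(\mathsf y_i,2)$. Thus $\mathsf c_\ell$ is the only state with two survivors, and $U=1$.

*The gap.* After $(\mathsf c_\ell,1)$ and an optimal action at $\mathsf y_i$, the next state is $\mathsf g$ with probability

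$$p(x)=\frac{\sum_i\max\{x_i,(1+x_i)/2\}}{\sum_i(1+x_i)}=\frac{\bar x+\sigma f/2}{1+\bar x}.$$

The map $x\mapsto x/(1+x)$ is 1-Lipschitz on $[0,\infty)$, and $1+\bar x<3$ for typical $x$. So typical $x$ satisfy $p(x)\le p^\circ-\sigma/1000$ under hypothesis 0, and $p(x)\ge p^\circ+\sigma/1000$ under hypothesis 1. Moreover,

$$Q^*(\mathsf c_\ell,1)-Q^*(\mathsf c_\ell,2)=\gamma^2\Lambda\,(p(x)-p^\circ).$$

Hence action 1 is the worse of the two under hypothesis 0, and action 2 is the worse under hypothesis 1. In either case the gap is at least $H\sigma/16000>6\epsilon$.

*A sound learner must keep trying.* Fix a typical $x$ under hypothesis 1. Whatever the learner does, it visits $\mathsf c_1$ infinitely often almost surely.

Since $V^{\mathcal A_t}(s_t)\le Q^*(s_t,a_t)$, every execution of $(\mathsf c_\ell,2)$ is a mistake. So is every wasteful action in the corridor, because

$$V^*(\mathsf c_j)\ge H/2+\gamma^{\ell+1}p^\circ\Lambda\ge H/2+H/64.$$

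A sound learner therefore executes $(\mathsf c_\ell,1)$ infinitely often with probability at least $3/4$.

*Indistinguishability.* Put

$$\lambda=\frac1{400}\max\Big\{\frac1{\sigma L},\frac1{\sigma^2L^3}\Big\},\qquad n_0=\lfloor\lambda n/2\rfloor.$$

Let $\mathcal E$ be the event that $(\mathsf c_\ell,1)$ is executed more than $n_0$ times.

Attach to each execution a sample consisting of the next state $\mathsf y_i$ and the outcome that action 1 would produce there. These samples are independent. The outcomes $(\mathsf y_i,\mathsf g)$ and $(\mathsf y_i,\mathsf b)$ have probabilities proportional to $x_i$ and $1$. Nothing else in $M_x$ depends on $x$. So $\mathcal E$ is determined by the first $n_0$ samples together with randomness independent of $x$ and of the samples.

Take instead $\mathrm{Poi}(\lambda\sum_i(1+x_i))$ samples. By Chebyshev's inequality, there are at least $n_0$ of them except with probability $4/(\lambda n)\le80L/n=o(1)$. Given $x$, the outcome counts are independent Poisson variables with means $\lambda x_i$ and $\lambda$. Given the counts, the order of the samples is uniform.

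Apply Lemma 6 to $\lambda x_i$ with $\Delta=3\lambda\sigma L^2$. Its condition holds because

$$\frac{4\Delta^2}{\lambda+\Delta}\le\min\{12\lambda\sigma L^2,\ 36\lambda\sigma^2L^4\}\le0.09L.$$

The laws of the counts under the two hypotheses are thus within total variation distance $n2^{-L}\le1/n$.

It follows that $\mathcal E$ has probability at least $3/4-o(1)$ under hypothesis 0. For $N_0$ large enough, it has probability at least $1/2$ on some $M_x$ with $x$ typical under hypothesis 0.

*Counting mistakes.* Fix that MDP. Rewards and forward moves in the corridor are deterministic. If a passage ends with $(\mathsf c_\ell,1)$, this is therefore already determined by the history at its first step. At each of its $\ell$ steps, the learner's value falls short of $V^*$ by more than $6\epsilon\gamma^\ell>\epsilon$.

On $\mathcal E$ there are at least $\ell(n_0+1)\ge H\lambda N/8$ mistakes. Substituting $\lambda$, $\sigma$ and $L$ gives (3). ■

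### A.3. PAC-MDP Framework

From now on we multiply $W$, $\alpha$ and all value functions by $1-\gamma$, so that values lie in $[0,1]$. We leave $R$ and $\epsilon$ unscaled. For a pair $z$ and a function $f$ on states, write

$$\mathcal Bf(z)=(1-\gamma)R(z)+\gamma\sum_{s'}T(s'|z)f(s').$$

Let $z_t=(s_t,a_t)$, and set

$$\eta=1/\lceil48H^2/\epsilon\rceil,\qquad\tau=\lceil H\ln(1/\eta)\rceil.$$

Then $\eta\le1/48$ and $\gamma^\tau\le\eta$. The next lemma is a form of the usual escape argument [Kakade, 2003; Strehl et al., 2009].

**Lemma 7** *Let $\Phi_t:S\to[0,1]$ be $\mathcal F_t$-measurable. Call $t$ irregular if $\Phi_{t+1}\ne\Phi_t$ or $\Phi_t(s_t)-\mathcal B\Phi_t(z_t)>23\eta$. Let $\zeta$ be the number of irregular timesteps. With probability at least $1-\delta/2$, the inequality $V^{\mathcal A_t}(s_t)<\Phi_t(s_t)-\epsilon/H$ holds for at most*

$$\frac{4H\tau}{\epsilon}\Big(\zeta+\ln\frac{2\tau}\delta\Big)$$

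*timesteps.*

**Proof** Let $I_t$ indicate that $[t,t+\tau)$ contains an irregular timestep, and let $P_t=\mathbb E[I_t\mid\mathcal F_t]$.

Expand $\Phi_t(s_t)$ along the trajectory using $\Phi_t(s_i)\le\mathcal B\Phi_t(z_i)+23\eta$. Stop at the first $i$ where this inequality fails, or at $t+\tau$. Stopping early implies $I_t=1$. Since rewards are nonnegative,

$$\Phi_t(s_t)\le V^{\mathcal A_t}(s_t)+23\eta H+\gamma^\tau+P_t\le V^{\mathcal A_t}(s_t)+\frac\epsilon{2H}+P_t.$$

Every timestep being counted therefore has $P_t>\epsilon/(2H)$.

The variable $I_t$ is $\mathcal F_{t+\tau}$-measurable, and $\mathbb E[e^{-I_t}\mid\mathcal F_t]\le e^{-P_t/2}$. Along each residue class modulo $\tau$, the partial products of $e^{P_t/2-I_t}$ thus form a nonnegative supermartingale. Also $\sum I_t\le\zeta$ within a class, because its windows are disjoint.

By the maximal inequality, $\sum P_t\le2\zeta+2\ln(2\tau/\delta)$ within a class, except with probability $\delta/(2\tau)$. Sum over the $\tau$ classes. ■

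### A.4. The Learner

We begin with the signed weights. They serve the same purpose as the Chebyshev weights of Wu and Yang [2019]. Their expectation must also lie in $[0,1]$, because we will multiply several of them.

**Lemma 8** *For every integer $d\ge0$ there is a function $\psi$ on the nonnegative integers with $\psi(0)=0$, $|\psi|\le5^d$, and $\psi(n)=1$ for $n>2d$. It can be chosen so that $\varphi(\mu)=\mathbb E\,\psi(\mathrm{Poi}(\mu))$ satisfies*

$$0\le1-\varphi(\mu)\le\min\{1,((d+1)\mu)^{-1/2}\}.$$

**Proof** For $d=0$ take $\psi(n)=\mathbf 1\{n\ge1\}$, so that $1-\varphi(\mu)=e^{-\mu}$. For $d\ge1$ take

$$\psi(n)=1-\Big(-\frac12\Big)^n\sum_{i=0}^n\binom ni\binom di\binom d{n-i}.$$

Then $\psi(0)=0$, $|\psi|\le1+4^d\le5^d$, and the sum vanishes for $n>2d$.

Let $\mathcal L_d(y)=\sum_i\binom di(-y)^i/i!$ be the Laguerre polynomial. Multiplying out gives

$$1-\varphi(\mu)=\big(e^{-\mu/2}\mathcal L_d(\mu/2)\big)^2.$$

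We use two classical facts about the Bessel function $J_0$ [Szegő, 1975, Theorems 5.4 and 7.31.2]:

$$e^{-y}\mathcal L_d(y)=\frac1{d!}\int_0^\infty e^{-t}t^dJ_0(2\sqrt{yt})\,dt,\qquad|J_0(x)|\le\min\{1,x^{-1/2}\}\quad(x>0).$$

Under the density $e^{-t}t^d/d!$, the mean of $1/t$ is $1/d$. Jensen's inequality gives $|e^{-y}\mathcal L_d(y)|\le\min\{1,(4yd)^{-1/4}\}$. Put $y=\mu/2$, square, and use $2d\ge d+1$. ■

The learner uses $\psi$ with the following parameters:

$$\beta=\frac\eta\tau,\qquad k=\Big\lceil\frac{\ln(1/\beta)}{2\eta^2}\Big\rceil,\qquad d=\Big\lfloor\frac{\ln N}{32k}\Big\rfloor,\qquad\mu_0=\frac{k^2}{\beta^2(d+1)},$$

$$U_0=\lfloor N^{1/4}\rfloor,\qquad\Gamma=2N^{1/16},\qquad\Xi=6U_0\ln\frac{3NK}\eta+\ln\frac{72Nk}\delta,\qquad\theta=\frac{\beta^2}{2\Gamma^2\Xi},$$

$$m=\Big\lceil\max\Big\{\frac\Xi{\theta\eta^2},\frac{\mu_0}\beta\Big\}\Big\rceil,\qquad m_1=\Big\lceil\frac1{2\eta^2}\ln\frac{16NK(1+NK/\eta)}\delta\Big\rceil.$$

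The key parameter is $\mu_0\le32k^3/(\beta^2\ln N)$. It is the expected number of observations that a state will need in each of $k$ pools of data.

**The table.** The learner keeps a table $\hat Q$, initially $W$, and acts greedily. Write $\hat V(s)=\max_a\hat Q(s,a)$.

Two rules, given below, generate *proposals*. A proposal $y$ for a pair $z$ replaces $\hat Q(z)$ if $y\le\hat Q(z)-\eta$. Before each action the learner adopts proposals until none qualifies. We write $\hat Q_t$ for the resulting table. Proposals are nonnegative, so each entry changes at most $1/\eta$ times.

**One-step proposals.** This rule follows Strehl et al. [2006]. The visits to each pair are divided into consecutive *rounds* of $m_1$ visits. A round is *active* if it is the pair's first, or if the table at its start differs from the table at the start of the pair's previous round. When an active round ends, it proposes $\eta$ plus the average of $(1-\gamma)R(z_t)+\gamma\hat V_t(s_{t+1})$ over its visits.

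**Records.** At each timestep, after choosing $a_t$, the learner flips a coin with heads probability $1-\gamma$. Heads closes the current *record*, if any, with $z_{t-1}$ as its last pair. It also opens a new record at $z_t$. A record belongs to its first pair. Each record receives an independent uniform *marker* $J\in\{1,\dots,\tau\}$.

The first $m$ records of a pair are its *probes*. Its later records are divided, in order, into *batches*. Each batch has $k$ *parts*, whose sizes are independent $\mathrm{Poi}(m)$ variables drawn in advance. A batch is *complete* once its records and all earlier records of the pair are closed.

Consider a set $D\subseteq S$, a function $u:D\to[0,1]$, and a record with states $s^0,\dots,s^\kappa$. We define two quantities.

- The *payoff* is $u(s^j)$ for the least $j\in\{1,\dots,\kappa\}$ with $s^j\in D$. If there is no such $j$, it is the reward of the record's last pair.
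- The *label* is $s^J$ if $J\le\kappa$ and $s^1,\dots,s^J\notin D$. Otherwise the record has no label.

**Definition 2** *A **test** is a tuple $(z,D,u,b)$. Here $z$ is a pair, $|D|\le U_0$, and $u:D\to\{0,\eta,2\eta,\dots,1\}$. The function $b:S\times A\to\{0,\dots,N\}$ has at most $2U_0$ nonzero entries and satisfies $b(z)\ge1$.*

There are at most $NK(3N/\eta)^{U_0}(2N^2K)^{2U_0}\le(3NK/\eta)^{6U_0}$ tests.

**Test proposals.** For $i=1,\dots,k$, *pool* $i$ of a test is the union, over all pairs $z'$, of the $i$th parts of the first $b(z')$ batches of $z'$. Let $n_i(s)$ be the number of records in pool $i$ with label $s$.

Consider all ways of choosing one record labelled $s$ from each pool. Let $f(s)$ be the fraction of these choices whose average payoff is at least $w(s)-2\eta$. Set $f(s)=0$ if there are no such choices. Define the *score*

$$g(s)=1-f(s)\prod_{i=1}^k\psi(n_i(s)).$$

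It satisfies $|g(s)|\le1+5^{dk}\le\Gamma$.

Let $Y$ be the average payoff of the probes of $z$. Let $G$ be the average score of their labels, with an unlabelled probe contributing zero. The test *passes* if $G\le5\beta$. It is *usable* if all of the following hold:

- the batches it uses are complete;
- $u\ge\hat V$ on $D$;
- $D$ contains every state at which the learner has deviated from $\pi_0$.

Every usable test that passes proposes $Y+20\eta$ for $z$. This completes the description of the learner.

### A.5. Lemmas on the Updates

An *ideal record* of $z$ starts with $z$, follows $\pi_0$ afterwards, and is cut off by the same kind of coins. Thus $\Pr[\kappa\ge j]=\gamma^j$.

For each pair, generate in advance an infinite list of independent such trajectories, with their coins and markers. When the learner opens its $i$th record at $z$, read transitions and coins from the $i$th entry for $z$. Continue until the record closes or the learner executes a later action that differs from $\pi_0$. After such a deviation, use fresh randomness for the rest of the record. This construction gives the trajectory its correct law.

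In a usable test, deviations occur only in $D$. Its real and ideal records therefore have the same payoffs and labels. We may analyze every test on ideal records, whose distribution does not depend on the learner's decisions.

For given $D$ and $u$, let $v:S\to[0,1]$ be the unique solution of

$$v=u\ \text{ on }D,\qquad v(s)=\mathcal Bv(s,\pi_0(s))\ \text{ for }s\notin D.\tag{5}$$

An ideal record of $z$ has mean payoff $\mathcal Bv(z)$. Given that its label is $s$, its payoff has mean $v(s)$ and a law that does not depend on $z$. This follows from the Markov property and the independence of the coins.

Let $p_z(s)$ be the probability that an ideal record of $z$ has label $s$, and put

$$\mu_s=m\sum_{z'}b(z')p_{z'}(s).$$

These quantities do not depend on $u$. By Poisson thinning, $n_i(s)\sim\mathrm{Poi}(\mu_s)$, and the collections of payoffs for different $(i,s)$ are independent. They are also independent of the probes.

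**Lemma 9** *With probability at least $1-\delta/8$, every test has the following properties on ideal records:*

1. *$|Y-\mathcal Bv(z)|\le\eta$.*
2. *If $v\ge w$ outside $D$ and $\sum_{s:\,\mu_s<\mu_0}p_z(s)\le\beta$, then the test passes.*
3. *If the test passes and $u\ge\tilde V$ on $D$, then $Y+20\eta\ge\mathcal B\tilde V(z)$.*

**Proof** *Concentration.* Fix a test. Call $s\notin D$ *heavy* if $p_z(s)>\theta$, and *light* otherwise. By Hoeffding's inequality, each of the following fails with probability at most $2e^{-\Xi}$:

$$|Y-\mathcal Bv(z)|\le\eta,\qquad\Big|G-\sum_sp_z(s)g(s)\Big|\le\beta,\qquad\Big|\sum_{s\text{ light}}p_z(s)\big(g(s)-\mathbb Eg(s)\big)\Big|\le\beta.$$

For the second inequality, condition on the pools. For the third, use the independence of the scores and $\sum_{s\text{ light}}p_z(s)^2\le\theta$.

A heavy state has $\mu_s\ge m\theta\ge\Xi/\eta^2$. For each heavy $s$ and each pool $i$, the Poisson lower tail and Hoeffding's inequality give two further facts, except with probability $3e^{-\Xi}$. First, $n_i(s)>\mu_s/2\ge2d$. Second, the payoffs labelled $s$ in pool $i$ have average within $\eta$ of $v(s)$.

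The total failure probability is at most $9Nke^{-\Xi}$ for one test, and at most $\delta/8$ over all tests. Assume that no failure occurs. Property 1 then holds.

*The scores.* Put $g^*(s)=g(s)$ for heavy states and $g^*(s)=\mathbb Eg(s)$ for light states. Then

$$\Big|G-\sum_sp_z(s)g^*(s)\Big|\le2\beta.\tag{6}$$

For a heavy state all the weights equal 1, so $g^*(s)=1-f(s)$. For a light state, conditioning on the counts and using $\psi(0)=0$ gives

$$g^*(s)=1-\varphi(\mu_s)^kF(s),$$

where $F(s)$ is the probability that $k$ independent payoffs with label $s$ average at least $w(s)-2\eta$. In both cases $g^*(s)\in[0,1]$.

The quantities $f(s)$ for heavy states and $F(s)$ for light states have the same form. Each is the probability that $k$ independent variables in $[0,1]$, with means within $\eta$ of $v(s)$, average at least $w(s)-2\eta$.

Call $s\notin D$ *low* if $v(s)<w(s)-4\eta$. Since $e^{-2k\eta^2}\le\beta$, Hoeffding's inequality and Lemma 8 give:

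- $g^*(s)\ge1-\beta\ge1/2$ if $s$ is low;
- $g^*(s)\le\beta+k(1-\varphi(\mu_s))\le2\beta$ if $v(s)\ge w(s)$ and $\mu_s\ge\mu_0$.

Under the hypotheses of property 2, (6) now gives $G\le2\beta+\beta+2\beta$, so the test passes.

*Property 3.* If the test passes, (6) gives $\sum_{s\text{ low}}p_z(s)\le14\beta$. Let $q$ be the probability that an ideal record of $z$, after its first pair, reaches a low state before reaching $D$. The marker is uniform, so

$$q\le14\beta\tau+\gamma^\tau\le15\eta.$$

Define $\chi=0$ on $D$, $\chi=1$ on low states, and $\chi(s)=\gamma\sum_{s'}T(s'|s,\pi_0(s))\chi(s')$ elsewhere. Then $\chi\ge0$ and $q=\gamma\sum_{s'}T(s'|z)\chi(s')$.

We claim that $\phi:=\tilde V-v-4\eta-\chi$ is nonpositive. This is immediate on $D$ and on low states. At any other state there are two cases.

- If $\tilde\pi(s)\ne\pi_0(s)$, Lemma 1 gives $\tilde V(s)\le w(s)\le v(s)+4\eta$. So $\phi(s)\le0$.
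- If $\tilde\pi(s)=\pi_0(s)$, the equations for $\tilde V$, $v$ and $\chi$ give $\phi(s)\le\gamma\max\phi$.

A positive maximum is therefore impossible. Consequently

$$\mathcal B\tilde V(z)\le\mathcal Bv(z)+4\eta+q\le Y+20\eta.\qquad■$$

We need two further events.

Let $\mathcal X_1$ be the event that every one-step proposal for a pair $z$ lies in $[y,y+2\eta]$, where $y$ is the average of $\mathcal B\hat V_t(z)$ over its round. Each pair has at most $1+NK/\eta$ active rounds, and activity is determined when a round starts. The Azuma–Hoeffding inequality and a union bound give $\Pr[\mathcal X_1]\ge1-\delta/8$.

Let $\mathcal X_2$ be the event that, for all $j\ge1$, any pair visited $\lceil10Hkmj\rceil$ times has at least $j$ complete batches. The probes and the first $j$ batches contain at most $3kmj$ records, except with probability $e^{-kmj/3}$. The coins at successive visits to a pair are independent, so these visits open at least $5kmj$ records, except with probability $e^{-kmj}$. All but the last of these records are closed. Since $m\ge3\Xi$, a union bound gives

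$$\Pr[\mathcal X_2]\ge1-4NKe^{-\Xi}\ge1-\delta/8.$$

Call the intersection of $\mathcal X_1$, $\mathcal X_2$ and the event of Lemma 9 the *good event*. It has probability at least $1-\delta/2$.

**Lemma 10** *On the good event, $\hat V_t\ge\tilde V$ for all $t$, and only surviving pairs are executed or updated.*

**Proof** We show by induction over updates that $\hat Q(s,\tilde\pi(s))\ge\tilde V(s)$ for every $s$. Lemma 1 gives this initially.

While it holds, $\hat V\ge\tilde V$. By $\mathcal X_1$ and Lemma 9(3), every proposal for a pair $z$ is then at least $\mathcal B\tilde V(z)$. For $z=(s,\tilde\pi(s))$ this equals $\tilde V(s)$, which completes the induction.

An executed pair satisfies $W(z_t)\ge\hat V_t(s_t)\ge\tilde V(s_t)\ge V^*(s_t)-\alpha H$, so it survives. Only executed pairs receive proposals. ■

### A.6. Proof of Theorem 3

**Proof** (of Theorem 3) For each part we choose $\Phi_t$ so that, on the good event, $\Phi_t\ge\tilde V$ and $\zeta$ is small. By Lemma 1, every mistake is then among the timesteps counted in Lemma 7. The total failure probability is at most $\delta$. We work on the good event throughout.

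*Part 1.* Take $\Phi_t=\hat V_t$. By Lemma 10, it changes at most $(NK-X)/\eta$ times. Call $\hat Q_t(z)-\mathcal B\hat V_t(z)$ the *residual* of $z$. The residual cannot decrease unless $\hat Q(z)$ does.

We claim that if a round of $z$ starts with residual above $3\eta$, then $\hat Q(z)$ is lowered by the time that round has ended and been processed. For an active round this follows from $\mathcal X_1$, because $\hat V$ never increases. An inactive round starts with the same table as the preceding round. If its residual exceeded $3\eta$, then by induction $\hat Q(z)$ would have been lowered between the two starts, which is a contradiction.

Thus each value taken by $\hat Q(z)$ accounts for at most $2m_1$ visits with residual above $3\eta$. Hence

$$\zeta\le(NK-X)\big(1/\eta+2m_1(1+1/\eta)\big),$$

and Lemma 7 gives part 1.

*Part 2: choice of $\Phi_t$.* Let $D^*$ be the set of states with at least two survivors, and let $Z^*$ be the set of surviving pairs at those states. Then $|D^*|\le U\le U_0$ and $|Z^*|=U+|D^*|\le2U_0$. By Lemmas 1 and 10, the learner follows $\pi_0=\tilde\pi$ outside $D^*$.

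Let $u_t$ be the restriction of $\hat V_t$ to $D^*$, rounded up to a multiple of $\eta$. Let $\Phi_t$ solve (5) for $(D^*,u_t)$. Then $\Phi_t$ changes at most $2U_0/\eta$ times.

On $D^*$ we have $\Phi_t\ge\tilde V$. Outside $D^*$ the two functions satisfy the same Bellman equation. So $\Phi_t\ge\tilde V$ everywhere, and Lemma 1 gives $\Phi_t>w$ outside $D^*$. Also, $\Phi_t(s_t)=\mathcal B\Phi_t(z_t)$ whenever $s_t\notin D^*$. It remains to consider visits to $Z^*$.

*Part 2: covered pairs.* For $z\in Z^*$, let $b_t(z)$ be the number of its complete batches when $a_t$ is chosen, capped at $N$. Put $b_t=0$ on other pairs. Define $p_z$ and $\mu_s$ using $D^*$ and $b_t$. Call $z\in Z^*$ *covered* at time $t$ if

$$b_t(z)\ge1\qquad\text{and}\qquad\sum_{s:\,\mu_s<\mu_0}p_z(s)\le\beta.$$

A covered pair stays covered. A pair with $b_t(z)=N$ is covered, because $\mu_s<\mu_0$ then implies $p_z(s)<\mu_0/(mN)\le\beta/N$.

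Suppose $z_t$ is covered. The test $(z_t,D^*,u_t,b_t)$ is usable, and it passes by Lemma 9(2). No proposal qualifies for adoption when the learner acts. Hence, by Lemma 9(1),

$$\Phi_t(s_t)\le\hat Q_t(z_t)+\eta<Y+22\eta\le\mathcal B\Phi_t(z_t)+23\eta.$$

So every irregular timestep either changes $\Phi_t$ or visits an uncovered pair in $Z^*$.

*Part 2: visits to uncovered pairs.* Let $j_z<N$ be the largest number of complete batches that $z$ has while uncovered. Add the batches to $b$ one at a time, in order of completion, and track

$$\Psi=\sum_s\min\{\mu_s,2\mu_0\}\le2N\mu_0.$$

Consider the addition of one of the batches $2,\dots,j_z$ of $z$. Just before it, the states with $\mu_s<\mu_0$ have $p_z$-mass above $\beta$. The first batch of $z$ is already included, so each such state satisfies $mp_z(s)\le\mu_s<\mu_0$. Its term in $\Psi$ therefore rises by the full amount $mp_z(s)$, and $\Psi$ rises by more than $m\beta$. It follows that

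$$\sum_{z\in Z^*}(j_z+1)\le4U_0+\frac{2N\mu_0}{m\beta}.$$

By $\mathcal X_2$, the pair $z$ is visited at most $11Hkm(j_z+1)$ times while uncovered. Therefore

$$\zeta\le\frac{2U_0}\eta+44HkmU_0+\frac{22HkN\mu_0}\beta.$$

The last term is at most $704Hk^4N/(\beta^3\ln N)$. For the middle term, use

$$m\le1+\frac{8N^{1/8}\Xi^2}{\beta^2\eta^2}+\frac{k^2}{\beta^3}.$$

The quantities $1/\eta$, $\tau$, $1/\beta$ and $k$ are polynomially bounded in $H$ and $1/\epsilon$. Up to such factors, $\Xi$ is at most $N^{1/4}\ln(2NK/\delta)$, so $mU_0$ is at most $N^{7/8}\ln^2(2NK/\delta)$. Lemma 7 gives part 2.

*Part 3.* If $U=0$, then $D^*$ is empty. The function $\Phi_t$ of part 2 never changes, and $\zeta=0$. Lemma 7 gives part 3. ■
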